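# Online Prediction with Fixed-Size Hidden Markov Models: Logarithmic Regret on Every Sequence at Polylogarithmic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online methods for hidden Markov models aim to achieve in one scan what maximum likelihood achieves with the whole record. We show that this is possible, in the sense of predictive likelihood, for models with a fixed finite number of states and symbols. We construct a deterministic predictor that uses $(\log n)^{O(1)}$ bits of memory and operations per observation. On every sequence of length $n$, its log-probability is at least the global maximum of the log-likelihood minus $\frac d2\log n+O(1)$, where $d$ is the number of parameters. The data need not be random and the transition matrix need not be mixing. At each time, the algorithm either returns an approximate global maximum likelihood estimate or has outperformed every model in the class by a large margin. It cannot simply track the likelihood function, which we show to require a power of $n$ bits in the worst case. The exponent of $\log n$ depends on the model size and is large, so the result is theoretical.

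**Keywords** Hidden Markov Models, Online Estimation, Universal Prediction, Individual Sequences, Rational Approximation

## 1 Introduction

The online EM algorithm of Cappé (2011), which builds on Mongillo and Denève (2008), fits a hidden Markov model (HMM) without storing the observations. Its simulations suggest that a single scan can compete with the maximum likelihood estimator. Convergence theorems exist for related recursions (Le Gland and Mevel, 1997; Tadić, 2010; Le Corff and Fort, 2013). They lead to stationary points of the limiting likelihood, they assume ergodic data, and they require the filter to forget its initial condition.

This paper asks whether an online method can match the *global* maximum of the likelihood with none of these assumptions. As there may be no true parameter, we compare the maximized log-likelihood with the log-probability that the method assigns sequentially to the data. The difference is the regret. A Bayesian mixture has regret at most $\frac d2\log n+O(1)$ (see Liu and Narayan, 1994; Gassiat and Boucheron, 2003). However, the dynamic program of Han, Jiang and Wu (2024) for such a mixture takes time $n^{O(m^2+mk)}$ with $m$ states and $k$ symbols.

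Our main result is that, for fixed $m$ and $k$, the same regret bound is attainable with polylogarithmic memory and polylogarithmic time per symbol. To our knowledge, all earlier predictors with logarithmic regret for this class need memory polynomial in $n$.

The method rests on a dichotomy. On sequences that are typical for a reference HMM, the whole likelihood function can be interpolated from a few filters run at frozen parameters. On other sequences this may be impossible. But the failure of interpolation can be detected, and one can bet on it at low cost. The winnings pay for discarding the past and starting again.

Section 2 describes the algorithm. Section 3 discusses earlier work and computational cost. Section 4 states the main theorem, and Section 5 gives a lower bound in a two-state example. Proofs are in the appendix.

## 2 Online Algorithm for HMMs

### 2.1 Model and Notations

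Fix $m,k\ge2$. The parameter $\theta=(q,g)$ consists of an $m\times m$ transition matrix and an $m\times k$ emission matrix. It ranges over the closed set $\Theta$ of all such pairs, of dimension $d=m(m+k-2)$. For a word $w=y_{1:t}$ and an initial law $\nu$, put
$$A_y(x,x')=q(x,x')g(x',y),\qquad A_w=A_{y_1}\cdots A_{y_t},\qquad p_{\nu,\theta}(w)=\nu A_w\mathbf 1 .$$
We omit $\nu$ when it is uniform, and write $p^*(w)=\max_{\nu,\theta}p_{\nu,\theta}(w)$. Conditioning on the state between two words gives
$$p^*(uv)\le p^*(u)p^*(v),\qquad p_\theta(uv)\le m\,p_\theta(u)p_\theta(v).\tag{1}$$
A *predictor* announces a distribution before each symbol. We identify it with the resulting law on words.

The horizon is $n=2^L$, rounded up if necessary to exceed a large constant. Words have length at most $n$ unless stated otherwise. Constants depend only on $m$ and $k$, and "poly" means $L^{O(1)}$.

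Let $\Theta_n$ be the set of parameters whose entries are all at least $n^{-2}$. Let $\pi$ be the product of Dirichlet$(\frac12,\dots,\frac12)$ laws on the rows, conditioned on $\Theta_n$. The mixture $\bar p=\int p_\theta\,d\pi$ satisfies
$$\bar p(y_{1:t})\ge c\,t^{-d/2}p^*(y_{1:t}),\qquad 1\le t\le n.\tag{2}$$
Without the conditioning, this is the bound of Krichevsky and Trofimov (1981) applied to each hidden path. Given a path, each entry of $\theta$ has a Beta$(a,b)$ posterior with $a\ge\frac12$ and $b=O(n)$. Conditioning on $\Theta_n$ therefore removes only a fraction $O(n^{-1/2})$ of the mass of that path.

### 2.2 Recursive Form of the Likelihood

We use the natural parameter $\eta=(\log q,\log g)$ and let it range over the whole box $\mathcal H=[-2L,0]^{m^2+mk}$, ignoring normalization. Let $f_w(\eta)$ be the matrix of logarithms of the entries of $A_w(\eta)$. Its entries are $O(nL)$, are $O(n)$-Lipschitz, and differ from one another by $O(L)$. The last property holds for words of any length.

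Given $D$, a *denominator* is a polynomial $Q$ of degree at most $D$ with $1\le Q\le2^D$ on $\mathcal H$. Let $\mathcal L_Q=\{P/Q:\deg P\le D\}$. Let $\delta_Q(w)$ be the largest uniform distance on $\mathcal H$ from an entry of $f_w$ to $\mathcal L_Q$.

**Proposition 1.** *There is $D=\mathrm{poly}$ such that every $\vartheta\in\Theta_n$ has a denominator $Q$ with $2\le Q\le2^{D-1}$ and*
$$\mathrm E_{\nu,\vartheta}\big[\delta_Q(Y_{1:t})^2\big]\le e^{-2L^3}\quad\text{for all }\nu\text{ and }t\le n.$$

The next result turns this average statement into one about every word.

**Proposition 2.** *Let $\vartheta\in\Theta_n$ have entries of $O(L)$ bits. There is a deterministic procedure, the* monitor *of $\vartheta$, which uses poly memory and poly time per symbol, including its construction. It may raise an alarm, and it has the following properties.*

1. *Until the alarm, it holds a factorization of the word read so far into at most $L+1$ blocks. For each block $b$, it holds rational functions of poly bit size that approximate $f_b$ within $e^{-L^3/3}$ on $\mathcal H$.*
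2. *Before and after the alarm, it runs a predictor $s_\vartheta$. If an alarm was raised while reading $w$, then $s_\vartheta(w)\ge e^{L^3/3}p_\vartheta(w)$.*

We also need to integrate over the parameter and to select references $\vartheta$. The *size* of a semialgebraic set or function is the length of a quantifier-free description of the set or graph, with integer polynomials written densely.

**Proposition 3.** *Fix a dimension $a$. Let $F$ be semialgebraic on $[0,1]^a$, of size at most $S$, with $|F|\le2^S$. In time $S^{O(1)}$ one can compute:*

1. *the integral $\int F$ within $2^{-S}$;*
2. *if $F\ge0$, a list of points of $\{F>0\}$ such that every semialgebraic set $U$ of size at most $S$ that misses the list satisfies $\int_UF\le S^{-1}\int F+2^{-S}$.*

### 2.3 The Algorithm

**Algorithm 1.** The stream is cut into *rounds*, grouped into *cycles* of $L^2$ rounds. Put $\beta=L^{-2}$.

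**Initialization of round $j$.** Let $w_1,\dots,w_{j-1}$ be the words read in the earlier rounds of the current cycle, and set
$$\pi_j(d\theta)\propto\prod_{i<j}p_\theta(w_i)^\beta\,\pi(d\theta).$$
Apply Proposition 3(2) to an approximation of the density of $\pi_j$. Round the resulting points to references $\vartheta_1,\dots,\vartheta_N\in\Theta_n$, and start their monitors.

**Recursion.** Predict the word of the current round with
$$W_j=\frac12\,\bar p+\frac1{2N}\sum_{i=1}^Ns_{\vartheta_i}.\tag{3}$$

**End of the round.** The round ends with the symbol at which the last monitor raises its alarm. Keep that symbol, and the approximations held by that monitor just before it, until the cycle ends.

**Output.** Let $W$ be the predictor obtained by chaining the rounds. Let $W'$ follow $\bar p$, applied to the whole stream, during the first cycle, and follow $W$ afterwards. Predict with $\hat p=(W+W')/2$. During the first cycle, also return a near-maximizer $\hat\theta_t$ of the approximate likelihood. When that cycle ends, declare the model *rejected*.

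## 3 Discussion

### 3.1 Comparison with Earlier Methods

Online EM keeps the conditional mean of the complete-data statistics. By Fisher's identity, this is first-order information on the likelihood near the current estimate. A monitor keeps an approximation over the whole parameter set. Polynomial approximate sufficient statistics were used by Erol et al. (2013), conditionally on a simulated hidden path, and by Huggins et al. (2017) for regression. Here the path is summed out, and without mixing the log-likelihood can have very sharp corners. This is why we use rational functions, in the manner of Newman (1964).

When the state is determined by a bounded past, context-tree weighting gives logarithmic regret cheaply (Willems et al., 1995). Approximating an HMM by such a model leads to guarantees of order $1/\log n$ per symbol (Sharan et al., 2018; Han et al., 2024), compared with $(\log n)/n$ here.

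Several tools in the proofs are borrowed.

- The separation of an inhomogeneous chain into weakly communicating parts goes back to Blackwell (1945); see Sonin (2008).
- Induction on the width through collisions is used for branching programs, for example by Chattopadhyay et al. (2018).
- We use maximal-volume submatrices (Goreinov and Tyrtyshnikov, 2001), barycentric spanners (Awerbuch and Kleinberg, 2008) and recombination of measures (Litterer and Lyons, 2012).
- Subdividing according to the signs of derivatives follows Yomdin (1987).
- Turning a test into a bet is Ville's principle (see Shafer and Vovk, 2001), and the analysis of the rounds is a halving argument.

### 3.2 Implementation and Numerical Complexity

Every word $w$ whose likelihood function is needed consists of poly stored blocks and single symbols. For each block, subtract the $(1,1)$ entry from the approximation of $f_b$, and exponentiate the remaining $O(L)$ quantities by Taylor polynomials. Multiply the matrices. Replace the logarithms of the result and of $\theta$ by polynomials on dyadic intervals, and add back the subtracted terms. Errors in the log-entries add under concatenation. We thus obtain a semialgebraic function $\tilde\ell_w$ of poly size with
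$$\sup_{\theta\in\Theta_n}|\tilde\ell_w(\theta)-\log p_\theta(w)|\le e^{-L^2}.\tag{4}$$
The dimension is fixed, so $\tilde\ell_w$ can be maximized to high precision in poly time.

The log-likelihood is $n^{O(1)}$-Lipschitz on $\Theta_n$. After its maximum is subtracted, its exponential therefore has integral at least $n^{-O(1)}$. Replace that exponential by a Taylor polynomial where the exponent exceeds $-L^2$, and by zero elsewhere. The prior density is semialgebraic up to a constant factor, so Proposition 3(1) gives $\bar p(w)$ with relative error $e^{-L^2/2}$. The same construction approximates $\pi_j$ within $e^{-L^2/2}$ in total variation.

References are rounded to $O(L)$ bits, which is enough to change every log-likelihood by at most one. Consequently the size bound in (4) is the same in all rounds. We apply Proposition 3(2) with $S=\mathrm{poly}$ large enough to cover the sets $\{\tilde\ell_w\ge c\}$ for integers $|c|\le n^2$. In particular, $N=\mathrm{poly}$.

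All conditional probabilities are at least $e^{-\mathrm{poly}}$. Arithmetic with poly bits therefore gives those of $\hat p$ with relative error $n^{-3}$. The effect on cumulative log-probabilities is $o(1)$, and we omit it below. Thus the memory and the worst-case work per symbol are poly.

## 4 Results on Regret and Estimation

**Theorem 1.** *For all $m,k\ge2$ there is a constant $C$ with the following property. For every horizon $n=2^L\ge C$, Algorithm 1 is deterministic and uses at most $L^C$ bits of memory and $L^C$ bit operations per observation. For every sequence $y_{1:n}$ and every $1\le t\le n$:*

1. *The regret satisfies*
$$\max_{\nu,\ \theta\in\Theta}\log p_{\nu,\theta}(y_{1:t})-\log\hat p(y_{1:t})\le\frac d2\log t+C.$$
2. *If the model has not been rejected, the algorithm holds an approximation (4) for $w=y_{1:t}$, and*
$$\log p_{\hat\theta_t}(y_{1:t})\ge\max_{\theta\in\Theta}\log p_\theta(y_{1:t})-C/n.$$
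3. *If the model has been rejected, then $\hat p(y_{1:t})\ge e^{L^3}p^*(y_{1:t})$.*

The maxima include reducible, periodic and non-identifiable models. The order $\log t$ cannot be improved at any computational cost, since the class contains the independent sources (Rissanen, 1984).

Rejection is a valid test of the model. Under any $p_{\nu,\theta}$, the ratio $\hat p/p_{\nu,\theta}$ is a nonnegative supermartingale, so rejection has probability at most $e^{-L^3}$.

The horizon need not be known.

**Corollary 1.** *For fixed $m$ and $k$, there is a deterministic predictor whose regret at every time $t\ge2$, on every infinite sequence, is $O(\log t)$. Its memory and its work at time $t$ are $(\log t)^{O(1)}$.*

In particular, the lower limit of its average predictive log-likelihood is at least the global supremum of the limiting likelihood contrast, whenever that contrast exists.

## 5 A Two-State Example

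The approximation in Theorem 1(2) cannot be maintained on all sequences.

**Proposition 4.** *Let $m=k=2$. Suppose that a summary of $y_{1:n}$ determines $\log p_\theta(y_{1:n})$ within one, for every sequence and every $\theta\in\Theta_n$. Then it needs at least $c(n/\log n)^{1/3}$ bits in the worst case.*

The sequences in the proof consist of long blocks with different symbol frequencies. Each block puts a separate corner in the log-likelihood. Theorem 1 shows that any sequence which defeats the monitors for a whole cycle can be predicted much better than by any HMM of the given size.

## 6 Conclusions

For finite HMMs of fixed size, a single scan with polylogarithmic resources attains the regret bound of the Bayesian mixture on every sequence. Neither forgetting of the filter nor a good initial estimate is required.

The construction has clear limits. The exponent $C$ is large and we have not optimized it. The observations are finite-valued. The algorithm is not an EM recursion, and we make no claim about the convergence of online EM itself. A practical method with the same guarantee, and an extension to continuous observations, remain to be found.

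## Appendix: Proofs

We use three standard facts.

- **(F1)** With a fixed number of variables, quantifier elimination, finding a point of a semialgebraic set, and cylindrical decomposition into connected cells with quantifier-free descriptions all take polynomial time. The polynomial bounds on the numbers of cells and polynomials, and on their degrees, also hold for real coefficients. In particular, $s$ polynomials of degree at most $D$ have $(sD)^{O(1)}$ sign patterns (Basu et al., 2006).
- **(F2)** Suppose that a convex subset of $\mathbb R^M$ lies in the ball of radius $2^p$ and contains a ball of radius $2^{-p}$. Given a weak separation oracle, the ellipsoid method approximates one of its points in time polynomial in $M$, $p$ and the number of bits requested (Grötschel et al., 1988).
- **(F3)** For a probability vector $c$ of fixed dimension, $\log\sum_ac_ae^{z_a}$ is holomorphic where all $|\operatorname{Im}z_a|<\pi/2$. Its Chebyshev expansion therefore approximates it within $2^{-p}$ on a real box $|z_a|\le O(L)$, at degree polynomial in $p$ and $L$, uniformly in $c$.

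### A.1 Proofs of Theorem 1 and Corollary 1

The cost was bounded in Section 3.2. Part 2 follows from (4). Indeed, mixing any $\theta$ with the uniform parameter, with weight $O(n^{-2})$, moves it into $\Theta_n$ and lowers the log-likelihood by at most $O(1/n)$.

By (2) and (3), every round, complete or not, satisfies
$$p^*(w_j)\le e^{O(L)}W_j(w_j).\tag{5}$$
At the end of a complete round, every monitor has raised its alarm. Hence
$$p_{\vartheta_i}(w_j)\le2Ne^{-L^3/3}W_j(w_j)\quad\text{for all }i.$$
The set $U=\{\tilde\ell_{w_j}\ge\lceil\log W_j(w_j)-L^3/5\rceil\}$ therefore misses the unrounded list, and $\pi_j(U)\le1/4$. Using (5) on $U$ and (4) outside it,
$$\int\Big(\frac{p_\theta(w_j)}{W_j(w_j)}\Big)^\beta d\pi_j\le\tfrac14e^{O(1/L)}+e^{-L/6}\le\tfrac12 .$$

Let $u=w_1\cdots w_J$ be a complete cycle, so that $J=L^2$, and put $Z=\prod_jW_j(w_j)$. Multiplying the last inequality over $j$ gives
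$$\int\prod_jp_\theta(w_j)^\beta\,d\pi\le2^{-J}Z^\beta .$$
By (1), (2) and the inequality $z^\beta\ge z$ on $[0,1]$, the left side is at least $m^{-J\beta}e^{-O(L)}p^*(u)^\beta$. Thus
$$\log p^*(u)-\log Z\le-L^4\log2+O(L^3).$$

By (5), an incomplete cycle contributes regret $O(L^3)$. So once the first cycle is complete, (1) shows that the regret of $W$ is at most $-L^4/2$. This proves part 3, and part 1 at those times. At earlier times $\hat p\ge\bar p/2$, and part 1 follows from (2).

For the corollary, run the algorithm on consecutive periods of lengths $n_i=2^{2^i}$, starting from a large index. At a time $t$ in a period $i$ after the first, we have $\log n_i\le2\log t$ and $\sum_{j<i}\log n_j\le2\log t$. Add the regrets using (1). ∎

### A.2 Proof of Proposition 1

Call a quantity *negligible* if it is at most $\exp(-L^4+O(L))$. A function on a set $V\subset\mathcal H$ is *simple* if it is bounded by $e^{O(L)}$ and differs negligibly on $V$ from a polynomial with poly degree and coefficients at most $e^{\mathrm{poly}}$. A set of words is *tame* on $V$ if there is a partition of $V$ into poly pieces, on each of which all entries of all its matrices $f_w$ are simple. Constants are uniform over the words.

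Write $\|\cdot\|$ for the maximal absolute row sum of a matrix. The following operations preserve simplicity.

- **(S1)** Linear combinations with $e^{O(L)}$ terms and coefficients at most $e^{O(L)}$, and products of two functions.
- **(S2)** Taking $e^f$ when $f=O(1)$, and taking $\log f$ or $1/f$ when $f$ lies between positive constants.
- **(S3)** Products of $J=\mathrm{poly}$ matrices of norm $1+O(1/J)$.
- **(S4)** Products $\prod_{t\le T}(\mathrm{Id}+E_t)$ with $T\le n$ and $\sum_t\|E_t\|=O(1)$.

For (S4), expand the product and discard the terms of order above $L^4$. The terms of order $s$ have total norm at most $O(1)^s/s!$. These operations will be nested only a bounded number of times.

**Lemma 1.** *Let $\zeta=1/\mathrm{poly}$. Every $V$ has a partition into poly pieces on which all simple functions bounded by poly, with given constants, oscillate by at most $\zeta$.*

*Proof.* The polynomials of the relevant degree, restricted to $V$ with the supremum norm, form a space of poly dimension. Take an Auerbach basis, so that the basis elements and the coordinate functionals have norm one. Partition $V$ by comparing each basis element with a grid in $[-1,1]$ of sufficiently small mesh $1/\mathrm{poly}$. By (F1), there are poly pieces. ∎

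Let $|A|$ be the sum of the entries of $A$, and let $\sigma_r(A)$ be its $r$th singular value, with $\sigma_{m+1}=0$. Let $A^{(r)}$ be the restriction of $A^{\otimes r}$ to tuples of distinct states. Define
$$\kappa_r(w_1,\dots,w_T)=r\log|A_{w_1}\cdots A_{w_T}|-\log|A_{w_1}^{(r)}\cdots A_{w_T}^{(r)}|\ \ge0 .$$
It measures how unlikely it is that $r$ independent posterior paths avoid one another. In both products, the entries are within a factor $e^{O(L)}$ of one another. Hence, for some $\omega=O(L)$ with $\omega\ge1$, a single word has $\kappa_r\le\omega$, and $\kappa_r$ is additive up to $\pm\omega$ when two lists are joined.

**Lemma 2.** *Let $\mathcal W$ be tame on $V$.*

1. *Concatenations of at most poly words of $\mathcal W$ form a tame set.*
2. *Let $1\le r\le m$ and $L\le K=\mathrm{poly}$. Suppose that $\sigma_{r+1}(A_w)/|A_w|$ is negligible on $V$ for all $w\in\mathcal W$. Then the concatenations $w_1\cdots w_T$ of words of $\mathcal W$ with $\kappa_r(w_1,\dots,w_T)\le K$ on $V$ form a tame set.*

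*Proof.* Work on one piece. Put $B_t=A_{w_t}/A_{w_t}(1,1)$. The logarithms of the normalizers have a simple sum, so it suffices to treat $B_1\cdots B_T$. Fix a terminal state $j$. For $\xi\in V$, define
$$h_t^\xi=B_{t+1}(\xi)\cdots B_T(\xi)e_j,\qquad M_t^\xi(\eta)(x,x')=B_t(\eta)(x,x')\frac{h_t^\xi(x')}{h_{t-1}^\xi(x)} .$$
The matrices $M_t^\xi(\xi)$ are stochastic. For $t<T$, all ratios between entries of $h_{t-1}^\xi$ and $h_t^\xi$ are $e^{O(L)}$. Moreover,
$$(B_1\cdots B_T)(\eta)(i,j)=h_0^\xi(i)\,\big(M_1^\xi(\eta)\cdots M_T^\xi(\eta)\mathbf1\big)(i).\tag{6}$$

For part 1, apply Lemma 1 to the log-entries of the $B_t$, with $1/\zeta$ equal to the bound on $T$. Choose $\xi$ in each piece. The last factor of (6) lies in $[1/e,e]$, and (S2) and (S3) conclude.

For part 2 we proceed in four steps.

*Step 1: collisions.* Consider the chain with transitions $M_t^\eta(\eta)$. For $2\le t\le T-3$, start $r$ independent copies at time $t-2$. Let $\epsilon_t(\eta)$ be $1/n$ plus the minimum, over starting states, of the probability that two copies meet at one of the times $t-1,\dots,t+2$. Put $\epsilon_t=1$ for the other $t$.

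From distinct states at time zero, the probability of no meeting before time $T$ is at least $e^{-K-O(L)}$. Applying the Markov property along each residue class modulo four gives
$$\sum_t\epsilon_t(\eta)=O(K).\tag{7}$$

*Step 2: states common to all parameters.* Apply Lemma 1 with a small constant $\zeta_0$, and fix $\xi_0$ in the piece. For $r$-tuples of distinct states, put
$$\Omega_t(J,I,J')=\det M_t[J,I]\,\det M_{t+1}[I,J'].$$
For $1\le t\le T-2$, let $I_t=(x_t(1),\dots,x_t(r))$ be the middle tuple of a triple that maximizes $|\Omega_t|$ for $M=M^{\xi_0}(\xi_0)$. Order these tuples successively so as to maximize $\prod_aB_t(\xi_0)(x_{t-1}(a),x_t(a))$. For any of our matrix sequences $M$, set
$$C_t=M_t[I_{t-1},I_t],\qquad H_t=(M_tM_{t+1})[I_{t-1},I_{t+1}],\qquad G_t=H_tC_{t+1}^{-1},$$
whenever the inverse exists.

Call $t$ *good for* $\eta$ if $\epsilon_t(\eta)$ and $\epsilon_t(\xi_0)$ are both below a small constant. By (7), all but $O(K)$ times are good. We claim that at a good time, with $M=M^\eta(\eta)$ and $\epsilon=\epsilon_t(\eta)$,
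$$\begin{gathered}C_t,\ C_{t+1},\ H_t\text{ have diagonal entries}\ge c\text{ and other entries }O(\epsilon),\\ G_t=\mathrm{Id}+O(\epsilon).\end{gathered}\tag{8}$$

Let $\mu_u$ be the $r\times m$ matrix of the laws at time $u$ of the minimizing copies. For $t-1\le u\le t+2$, its distinct rows have inner products at most $\epsilon$. Fix $u\in\{t-1,t,t+1\}$, and let $J'$ list the modes of the rows of $\mu_{u+1}$. By the Cauchy–Binet formula,
$$c\le|\det\mu_{u+1}[\cdot,J']|=\Big|\sum_{J,I}\det\mu_{u-1}[\cdot,J]\,\Omega_u(J,I,J')\Big|,\tag{9}$$
where the sum is over increasing tuples.

Applied at $\xi_0$, this shows that the maximizing triple has $|\Omega_u(J_0,I_u,J_0')|\ge c$. Since $\zeta_0$ is small, such a bound also holds for $M^{\xi_0}(\eta)$. For these matrices, the rank hypothesis implies that the arrays of $r\times r$ minors have rank one up to a negligible error. Therefore
$$\Omega_u(J,I,J')=\lambda(I)\,\Omega_u(J,I_u,J')+\text{negligible},\qquad\lambda(I)=O(1).$$
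Passing to $M^\eta(\eta)$ multiplies $\Omega_u$ by a factor $e^{O(L)}$ that does not depend on $I$, so this relation persists. Substituting it in (9) gives $|\det\mu_u[\cdot,I_u]|\ge c$.

Thus $I_u$ can be labelled provisionally so that copy $a$ has mass at least $c$ at $x_u(a)$. Let $u<u'$ be among our three times, and let $a\ne a'$. The transition from $x_u(a)$ to $x_{u'}(a')$ has probability at most $\epsilon/c^2$, since otherwise copies $a$ and $a'$ would meet too often. Likewise, $\mu_u[\cdot,I_u]$ has off-diagonal entries $O(\epsilon)$.

If a bounded matrix $M$ is negligibly far from rank $r$, and $\mu$ is a bounded $r\times m$ matrix, then
$$M=M[\cdot,I]\,\big((\mu M)[\cdot,I]\big)^{-1}\mu M+\text{negligible},\tag{10}$$
provided that the inverse is bounded. Indeed, the identity is exact at rank $r$.

Apply (10) to $M_u$ with $\mu=\mu_{u-1}$, for $u=t,t+1$. It writes row $x_{u-1}(a)$ as a combination of the rows of $\mu_u$. All coefficients except the $a$th are $O(\epsilon)$, and their sum is one up to a negligible error. Hence $M_u[I_{u-1},\cdot]=\mu_u+O(\epsilon)$, which gives (8) for the provisional labels.

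For those labels, the identity matching between consecutive tuples has weight at least $c^r$, and every other matching has weight $O(\epsilon)$. Ratios of these weights are unaffected by the factors $h$, and change by a bounded factor from $\eta$ to $\xi_0$. So the provisional labels agree with our ordering, up to one common permutation. This proves (8).

*Step 3: relative growth of the $r$ parts.* If $t$ is good for $\xi_0$, then $G_t^{\xi_0}(\eta)$ has simple entries and its diagonal lies in $[1/2,2]$. Put $\gamma_t(a;\eta)=\log G_t^{\xi_0}(\eta)(a,a)$ at those times, and $\gamma_t=0$ at the others. Let $\psi_t(a)=\log(h_t^\eta/h_t^{\xi_0})(x_t(a))$. At times good for $\eta$,
$$\gamma_t(a;\eta)+\psi_t(a)-\psi_{t-1}(a)=\log G_t^\eta(\eta)(a,a)=O(\epsilon_t(\eta)).$$
At the $O(K)$ other times in $[2,T-3]$, the left side is $O(L)$. Also $\psi_t(a)-\psi_t(a')=O(L)$. By telescoping, all the simple functions
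$$\sum_{u\le t\le v}\big(\gamma_t(a;\eta)-\gamma_t(a';\eta)\big)\tag{11}$$
are $O(KL)$ throughout the piece.

*Step 4: multiplication.* Use Lemma 1 again, so that the functions (11) and the log-entries of the $B_t$ oscillate by at most $\zeta=c'/K$, with $c'$ small. This partition serves all concatenations at once. Choose $\xi$ in the new piece, and write $M_t=M_t^\xi(\eta)$ and $\epsilon_t=\epsilon_t(\xi)$. By (7), the times split into $O(K)$ intervals, each of which is a singleton or consists of times good for $\xi$ with $\sum\epsilon_t\le1$.

Consider an interval $[u,v]$ of the second kind. By (10), $M_t$ differs negligibly from $M_t[\cdot,I_t]C_t^{-1}M_t[I_{t-1},\cdot]$. Its entries are at least $e^{-O(L)}$, so the relative errors are negligible too. Up to negligible relative errors,
$$M_u\cdots M_v=M_u[\cdot,I_u]C_u^{-1}\;G_u\cdots G_{v-1}\;M_v[I_{v-1},\cdot].$$

Let $\Delta_t$ be the diagonal matrix with entries $\exp\sum_{s=u}^t(\gamma_s(a;\eta)-\gamma_s(a;\xi))$, and put $\tilde G_t=\Delta_{t-1}G_t\Delta_t^{-1}$. Then
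$$G_u\cdots G_{v-1}=\tilde G_u\cdots\tilde G_{v-1}\Delta_{v-1}.$$
Each $\Delta_t$ is a scalar multiple of $\mathrm{Id}+O(\zeta)$. The entries of $\tilde G_t$ are simple, and its diagonal does not depend on $\eta$. The entries of $H_t$ and $C_{t+1}$ vary by factors $e^{O(\zeta)}$, so by (8) the off-diagonal entries of $\tilde G_t$ vary by $O(\zeta\epsilon_t)$. Thus
$$\|\tilde G_t(\eta)-\mathrm{Id}\|=O(\epsilon_t),\qquad\|\tilde G_t(\eta)-\tilde G_t(\xi)\|=O(\zeta\epsilon_t).$$

Let $\phi=\log\Delta_{v-1}(1,1)$, a simple function. By (S4), the matrix $e^{-\phi}M_u\cdots M_v$ has simple entries. It is within $O(\zeta)$ of its value at $\xi$, which is stochastic. The same holds for singletons, with $\phi=0$. By (S3), the product of these $O(K)$ matrices has simple entries, and its row sums lie in $[1/2,2]$. Now (6) and (S2) conclude. ∎

**Lemma 3.** *Let $w_1,w_2,\dots$ be i.i.d. words of arbitrary lengths. Fix $\eta$ and $2\le r\le m$. There is a power of two $T\le n^2$ such that, except with negligible probability, $\kappa_r(w_1,\dots,w_T)$ is $O(L^5)$ and, if $T\le n$, is at least $mL^4$.*

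*Proof.* Write $\kappa(t)$ for the value on the first $t$ words. Let $t_0$ be the least power of two for which $\mathrm P(\kappa(t_0)\ge8\omega)\ge1/2$ or $t_0>n$. Then $t_0\ge2$. Let $J$ be a power of two between $8mL^4$ and $16mL^4$, and put $T=Jt_0$.

Cut the sequence whenever the value of $\kappa_r$ since the last cut reaches $9\omega$. Each part has value at most $11\omega$. Given the earlier parts, it is longer than $t_0/2$ with probability at least $1/2$. By Hoeffding's inequality, at most $8J$ parts cover the first $T$ words, except with probability $e^{-J}$. In that case $\kappa(T)\le96J\omega$.

If $T\le n$, consider the $J$ consecutive groups of $t_0$ words. Except with probability $e^{-J/8}$, at least $J/4$ of them have value at least $8\omega$. In that case $\kappa(T)\ge2J\omega-J\omega\ge mL^4$. ∎

**Typical words are tame.** Under $\vartheta$, the hidden chain is irreducible. The words emitted between successive visits to a state $x$, called *loops*, are i.i.d., with a law that does not depend on $\nu$. The same is true of consecutive *groups* of $b$ loops.

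Apply Lemma 3 to these groups, for every $x$, every $r$, every power of two $b\le n$, every starting index up to $n$, and every $\eta$ in a grid of mesh $n^{-2}$. There are $e^{O(L)}$ cases. Call a trajectory *regular* if no exception occurs. Irregular trajectories have negligible probability.

Assign to each $\eta\in\mathcal H$ the values $T(x,b,r)$ of a nearest grid point. For lists of groups emitted before time $n$, the bounds extend to $\eta$, up to an additive one, by the Lipschitz property. The upper bound also covers shorter lists, by approximate additivity.

Let $\mathcal W_x$ be the set of words $Y_{s+1:t}$ with $t\le n$, over all regular trajectories, for which $X_{s+1},\dots,X_{t-1}\le x$. We show by induction on $x$ that $\mathcal W_x$ is tame. The set $\mathcal W_0$ consists of single symbols, for which $f_y$ is linear. A word of $\mathcal W_x$ consists of at most two words of $\mathcal W_{x-1}$ and one *run* of consecutive loops at $x$ that avoid larger states. By Lemma 2(1), it suffices to treat these runs.

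For $r=m,m-1,\dots,1$, we maintain a partition with a power of two $b$ on each piece, such that:

- the runs of at most $b$ loops are tame;
- the runs that are groups of $b$ loops have negligible $\sigma_{r+1}(A)/|A|$.

This holds for $r=m$ with $b=1$. A piece with $b\ge n$ needs no further work. Otherwise, if $r\ge2$, split it according to the $O(L)$ possible values of $T=T(x,b,r)$. By Lemma 2(2), the runs made of at most $T$ groups are tame. By Lemma 2(1), so are all runs of at most $bT$ loops.

For a run that is a group of $bT$ loops, the Cauchy–Binet formula bounds every $r\times r$ minor by $e^{-\kappa_r}|A|^r$. Since $\kappa_r\ge mL^4-1$, the ratio $\sigma_r(A)/|A|$ is negligible. We may therefore replace $(r,b)$ by $(r-1,bT)$. Finally, at $r=1$ we have $\kappa_1=0$, and Lemma 2 covers all runs.

Thus $\mathcal W_m$ is tame, and it contains every prefix of a regular trajectory.

**A common denominator.** Each entry $f$ of each $f_w$, $w\in\mathcal W_m$, has a tuple of approximating polynomials, one per piece. These tuples span a space of poly dimension. Choose among them a basis of maximal determinant. Every tuple is a combination of this basis with coefficients in $[-1,1]$. So every $f$ is negligibly far from the same combination of poly selected entries. It suffices to approximate each selected entry by a rational function, and then multiply the denominators.

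Let $f$ be a selected entry, with polynomials $p_1,\dots,p_N$, and put $\delta=e^{-L^4/2}$. Consider a connected subset of $\mathcal H$ on which all the $p_i-p_j-3\delta$ have constant sign. The closed sets $\{|f-p_i|\le\delta\}$ cover it. If two of them meet there, their polynomials are within $3\delta$ on the whole subset. By connectedness, a single $p_i$ is within $3N\delta$ of $f$ on the subset.

By (F1), there are therefore poly nonzero polynomials $g_s$, of poly degree, such that on each of their strict sign patterns $\tau$ in $\mathcal H$ a single polynomial $p_\tau$ has this accuracy. Normalize each $g_s$ to have supremum norm one, and put $g=\prod_sg_s$. For an integer $J$, define
$$\chi(z)=\prod_{j=0}^J(z+2^{-j})^{2J},\qquad R=\frac{\sum_\tau p_\tau\prod_s\chi(\tau_sg_s)}{\sum_\tau\prod_s\chi(\tau_sg_s)} .$$
The denominator of $R$ is at least $\prod_s\chi(0)$ on $\mathcal H$. We have $0\le\chi(-z)\le\chi(z)$ for $z\ge0$, and $\chi(-z)\le9^{-J}\chi(z)$ for $2^{-J}\le z\le1$. Separating the cases $|g|\ge2^{-J}$ and $|g|<2^{-J}$ gives
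$$g^2|R-f|\le3N\delta\,g^2+e^{\mathrm{poly}}4^{-J},$$
where poly does not depend on $J$.

Gelfond's inequality states that, in a fixed number of variables, the product of the coefficient norms of the $g_s$ is at most $e^{O(\deg g)}$ times that of $g$. It gives $\sup_{\mathcal H}|g|\ge e^{-\mathrm{poly}}$. Put $\eta_u=(1-\delta)\eta+\delta u$, where $u$ runs over a regular grid in $\mathcal H$ with $\deg g+1$ points per axis. By Lagrange interpolation, $\sum_ug(\eta_u)^2\ge e^{-\mathrm{poly}}$. For a sufficiently large $J=\mathrm{poly}$, the function
$$\frac{\sum_ug(\eta_u)^2R(\eta_u)}{\sum_ug(\eta_u)^2}$$
is thus within $n^2\delta$ of $f$ on all of $\mathcal H$. It is rational, of poly degree, with a denominator between $e^{-\mathrm{poly}}$ and $e^{\mathrm{poly}}$.

Multiply the denominators, rescale, and choose $D$ large enough. Then $\delta_Q(Y_{1:t})\le n^3\delta$ on regular trajectories, while $\delta_Q\le n^2$ always. Proposition 1 follows. ∎

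### A.3 Proof of Proposition 2

**Lemma 4.** *Fix $\eta,\eta'\in\mathcal H$ and an entry $(i,j)$, and put $\varphi(w)=f_w(\eta)_{ij}f_w(\eta')_{ij}$. Let $u$ be a word, possibly empty, and let $t\le n-|u|$. From $\nu$, $\vartheta$, $f_u(\eta)$ and $f_u(\eta')$, one can compute $\mathrm E_{\nu,\vartheta}[\varphi(uY_{1:t})]$ within $2^{-p}$ in time polynomial in $p$ and $L$.*

*Proof.* For states $x,x'$, give each word $w$ of length $t$ the mass $A_w(\vartheta)(x,x')$. We approximate this family of measures by nonnegative measures with few atoms, whose masses sum over $x'$ to at most one. Measure the error on the functions $w\mapsto\varphi(uwv)$: take the supremum over $u$ and $v$, the sum over $x'$, and the maximum over $x$. These errors add when two families are concatenated.

The number $f_{uwv}(\eta)_{ij}$ is the sum of $f_w(\eta)_{11}$, a constant, and a function of the type in (F3) applied to the differences $f_w(\eta)_{ab}-f_w(\eta)_{11}$. So $\varphi(uwv)$ is within $2^{-p}/n^2$ of a polynomial in the $2m^2$ variables $(f_w(\eta),f_w(\eta'))$, of degree polynomial in $p$ and $L$.

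After each concatenation, use Carathéodory's theorem to retain polynomially many atoms with the same moments up to that degree. This is a linear program, and only those $2m^2$ variables are stored for each atom. Round the variables, and round the weights downward, to polynomially many bits. The binary expansion of $t$ requires $O(L)$ concatenations, and each error is amplified by at most $O(n)$. ∎

**Interpolation.** Consider a space of rational functions with a fixed denominator between $1$ and $e^{\mathrm{poly}}$, and arbitrary numerators of a given poly degree. Let $M$ be its dimension. One can compute $M$ interpolation nodes whose cardinal functions are bounded by $3$ on $\mathcal H$.

To do so, start with any unisolvent subset of a grid. While some cardinal function exceeds $3$ in absolute value, use (F1) to replace its node by a point of poly bits where it exceeds $2$. Each exchange doubles the interpolation determinant, which stays between $e^{-\mathrm{poly}}$ and $e^{\mathrm{poly}}$. So there are poly exchanges. The resulting interpolation operator has norm at most $3M$.

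**Computing denominators.** Write $\|\cdot\|_2$ for the $L^2$ norm under $p_\vartheta$. Any other initial law costs at most a factor $\sqrt m$. We compute denominators $Q_0=1,Q_1,\dots,Q_L$ such that
$$\|\delta_{Q_\ell}(Y_{1:2^\ell})\|_2\le\varepsilon_\ell:=n^{5\ell}e^{-L^3}.\tag{12}$$
Suppose that $Q_{\ell-1}$ is known. Let $\mathcal M=\{P/Q_{\ell-1}^K:\deg P\le KD\}$, where $K=\mathrm{poly}$ is given by (F3). For any two words $u,v$ and each entry,
$$\operatorname{dist}(f_{uv},\mathcal M)\le n^2\big\{\delta_{Q_{\ell-1}}(u)+\delta_{Q_{\ell-1}}(v)+e^{-L^3}\big\}.\tag{13}$$
This is trivial if the braces exceed one. Otherwise, put $z_a=(f_u)_{ia}+(f_v)_{aj}$, so that $(f_{uv})_{ij}=z_1+\log\sum_ae^{z_a-z_1}$. Substitute the approximations of the $z_a$ and apply (F3).

Let $\mathcal I$ be the interpolation operator for $\mathcal M$. Let $z\in\mathbb R^M$ hold the values at the nodes of a uniformly chosen entry of $f_{Y_{1:2^\ell}}$. By Lemma 4 and an approximate Cholesky factorization, we can compute vectors $z_1,\dots,z_M$ with
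$$\mathrm E[zz^{\mathsf T}]\preceq\sum_iz_iz_i^{\mathsf T}\preceq\mathrm E[zz^{\mathsf T}]+e^{-2L^3}\mathrm{Id}.$$
For each denominator $Q$, the function $N_Q(z)=\operatorname{dist}(\mathcal Iz,\mathcal L_Q)$ is a seminorm. By John's theorem, it is within a factor $\sqrt M$ of a Euclidean seminorm. Hence
$$\mathrm E[N_Q(z)^2]\le M\sum_iN_Q(z_i)^2\le M^2\big(\mathrm E[N_Q(z)^2]+9Me^{-2L^3}\big).\tag{14}$$

For the denominator of Proposition 1, (13) and (14) give $N_Q(z_i)\le\varepsilon:=n^4\varepsilon_{\ell-1}$. Consider the following constraints on polynomials $Q,P_1,\dots,P_M$ of degree at most $D$:
$$\tfrac32\le Q\le2^D-1,\qquad|P_i-Q\,\mathcal Iz_i|\le2\varepsilon Q\quad\text{on }\mathcal H.$$
They are linear in the coefficients. Their solution set contains a ball of radius $2^{-\mathrm{poly}}$ and lies in a ball of radius $2^{\mathrm{poly}}$, and (F1) provides a separation oracle. By (F2), we find a denominator $Q_\ell$ with $N_{Q_\ell}(z_i)\le3\varepsilon$ for all $i$. Then (14) and (13) give (12).

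**Alarms.** Let $E_\ell$ be interpolation nodes for
$$\mathcal M'=\{P/(Q_{\ell-1}^KQ_\ell):\deg P\le(K+1)D\}\supset\mathcal M+\mathcal L_{Q_\ell}.$$
The monitor cuts its input into consecutive blocks of length $2^\ell$, for each $1\le\ell\le L$. For each block $b$, it computes $f_b$ on $E_\ell$ recursively. Let $R_b$ be the entrywise least-squares fit from $\mathcal L_{Q_\ell}$ to these values, and let $\rho_\ell(b)$ be the residual sum of squares. The alarm is raised when the computed $\rho_\ell(b)$ exceeds $e^{-L^3}$. Rounding changes this threshold by at most a factor two.

Write $b=uv$ with halves $u,v$. Apply the interpolation bound in $\mathcal M'$ to the difference between $R_b$ and the approximation in (13). This gives
$$\sup_{\mathcal H}|f_b-R_b|\le n^3\big\{\rho_\ell(b)^{1/2}+\delta_{Q_{\ell-1}}(u)+\delta_{Q_{\ell-1}}(v)+e^{-L^3}\big\}.$$
Before the alarm, induction on $\ell$ bounds this by $n^{4\ell}e^{-L^3/2}\le e^{-L^3/3}$. Every prefix consists of at most one such block of each length, and possibly one single symbol. This proves part 1.

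**Bets.** By (12), under $\vartheta$ the conditional mean of $\rho_\ell$ on the next block, given any past, is at most $e^{-2L^3+O(L^2)}$. Put $\lambda=e^{3L^3/2}$. For each $\ell$, predict the successive blocks with
$$p_\vartheta(b\mid\text{past})\,\frac{1+\lambda\rho_\ell(b)}{1+\lambda\mathrm E_\vartheta[\rho_\ell\mid\text{past}]} .$$
Inside a block, the next symbol $y$ then has probability proportional to
$$p_\vartheta(y\mid\text{past})\big(1+\lambda\mathrm E_\vartheta[\rho_\ell\mid\text{past},y]\big).$$
Since $\rho_\ell$ is a quadratic form in poly values of $f_b$, Lemma 4 computes this in poly time from the current filter.

Each normalizer is at most $1+1/n$, so their product is at most $e$. Each numerator is at least one, including that of an unfinished block. A block that raises an alarm contributes at least $e^{L^3/2}/2$. The average $s_\vartheta$ of these $L$ predictors therefore satisfies part 2. ∎

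### A.4 Proof of Proposition 3

We use induction on the dimension, the case of dimension zero being immediate. Write the variables as $(x,t)$ with $t$ scalar. A *band* is a set $\{x\in V,\ a(x)<t<b(x)\}$ in a cylindrical decomposition.

For part 1, take $r$ to be a large constant multiple of $S$. Outside a null set, on each cell of a suitable decomposition, $F$ is a simple root of a polynomial $G(x,t,\cdot)$. Implicit differentiation expresses $\partial_t^rF$ and $\partial_t^{r+1}F$ as rational functions of $(x,t,F)$ of size $S^{O(1)}$. By (F1), the cube splits, up to a null set, into $S^{O(1)}$ bands on which $F$ is smooth in $t$ and both derivatives have constant sign.

On a band, put $\varphi(u)=F(x,a+u(b-a))$. Then $|\varphi^{(r)}|$ is monotone on $(0,1)$. For $u\in[h,1-h]$, take an $r$th finite difference with step $h/(2r)$ in the direction where it increases. This gives
$$|\varphi^{(r)}(u)|\le2^S(4r/h)^r .$$
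Interpolation at $r$ nodes on a subinterval of $[h,1-h]$ of length at most $h/32$ therefore has error at most $2^{S-r}$. A family of $O(r)$ such intervals partitions $[2^{-r},1-2^{-r}]$. Hence one fixed rational quadrature rule $(u_j,c_j)$, with $O(r^2)$ nodes, integrates every such $\varphi$ within $3\cdot2^{S-r}$.

The integral over the band is thus reduced to the integrals over $V$ of the functions $c_j(b-a)F(x,a+u_j(b-a))$. Each is semialgebraic of size $S^{O(1)}$ in one variable fewer. Apply the induction hypothesis to each of them separately, with a polynomially larger $S$.

For part 2, discard the set $\{F<2^{-S-1}\}$. Split the rest into $S^{O(1)}$ bands on which $F$ varies by a factor of at most two. Cut each fibre of a band into $M=4S^3$ equal intervals with midpoints $t_j(x)$, and put $F_j(x)=F(x,t_j(x))(b-a)/M$. A fibre of $U$ has at most $S^2$ boundary points. So on each fibre of the band,
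$$\int_UF\,dt\le2\sum_jF_j(x)\mathbf 1_U(x,t_j(x))+\frac1{2S}\int F\,dt,\qquad\sum_jF_j(x)\le2\int F\,dt .$$
The sets $\{x:(x,t_j(x))\in U\}$ have size $S^{O(1)}$. Apply the induction hypothesis to each $F_j$, with a sufficiently large parameter $S^{O(1)}\ge8S$, and lift its points by $t_j$. Summing the resulting bounds proves the claim. ∎

### A.5 Proof of Proposition 4

Use the alphabet $\{0,1\}$, and let the chain switch state with probability $1/n$. The first state emits fair bits. The second emits a one with probability $p\in[0.6,0.9]$. The log-ratio of their emission probabilities is $\lambda(y-\phi)$, where
$$\lambda=\log\frac p{1-p},\qquad\phi=-\frac{\log(2-2p)}\lambda .$$
As $p$ varies, $\phi$ takes every value in $[0.6,0.7]$.

Let $B$ be a power of two, and put $z_i=0.6+i/(10B+10)$. Encode $c\in\{0,1\}^B$ in $B$ blocks of length $n/B$. If $c_i=0$, block $i$ consists of zeros. If $c_i=1$, its $t$th symbol is $\lfloor tz_i\rfloor-\lfloor(t-1)z_i\rfloor$. Then
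$$\log p_\theta(y_{1:n})+n\log2=\frac{\lambda n}B\sum_{i=1}^Bc_i(z_i-\phi)^++O(B\log n).$$
For the lower bound, keep only the path that uses the better state in each block. For the upper bound, a path with $s$ switches exceeds the main term by $O(B+s)$, and $\mathrm E[e^{O(s)}]=O(1)$ under the law of the chain.

The summary therefore determines $\sum_ic_i(z_i-\phi)^+$ within $O(B^2\log n/n)$. The second difference of this function at $z_{i-1},z_i,z_{i+1}$ equals $c_i/(10B+10)$. If $B$ is a small multiple of $(n/\log n)^{1/3}$, the summary thus determines all $B$ bits of $c$. ∎
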